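# Online Audits of Stochastic Gradient Training: When to Retrain, and What Does It Cost to Know?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitoring a deep learner pays off only if it is much cheaper than retraining and if its silence says something about what retraining would achieve. We obtain both for every single-pass stochastic gradient method, without assumptions on architecture or convexity, whenever the gradients of different examples are nearly orthogonal. The observations are independent but may drift arbitrarily. The second moment matrices of the per-example gradients have trace at most $V$ and Frobenius norm at most $\rho V$, where $V$ and $\rho\le 1/6$ are known.

For a training run of $N\ge1/\rho$ steps, our monitor compares old and new gradients at random checkpoints. At a fixed error level it needs $O(\rho N)$ further labelled observations and, in the absence of a change, $O(\rho N\log(2\rho N))$ expected gradient evaluations. Unless it signals, the old network inherits, up to a factor 2 and the error level, every guarantee that retraining has on the new distribution for all unbiased gradient noise of variance at most $2V$.

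For long training runs both orders are optimal in the worst case: the first among all monitors, the second among monitors that treat the trainer as a black box and see new data only through gradients. If the benchmark is replaced by the actual performance of retraining, no saving in order is possible in general. We also give an open-end version, and a closed-end scheme whose expected number of retrainings is of the order of the number of relevant changes.

## 1 Introduction

A deployed network should be retrained when the data have changed enough to make this worthwhile. Steland (2026) proposed to leave this decision to a sequential monitor, with the aim of saving most of the cost of retraining. His detector follows the second moment of the predictions, and its justification for neural networks rests on consistent estimation of an identifiable parameter. The same problem arises when a portfolio has to be updated.

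Two questions behind this proposal are left open. The first is whether a silent monitor can certify that retraining is unnecessary. For a nonconvex learner, looking at the deployed network is not enough. Its predictions, losses and gradients can keep their distribution although a new run would end in a much better place (Example 1). The second question is how much computation such a certificate can save.

We answer both questions by monitoring the path along which the network was trained. Let $g(Z)$ be the gradient of the loss of one example at some parameter. Suppose that the observations are independent and that, for two independent examples from any of their laws,
$$
\mathbb E\|g(Z)\|^2\le V,\qquad \big(\mathbb E\langle g(Z),g(Z')\rangle^2\big)^{1/2}\le\rho V .
$$
For gradients of constant length, $\rho$ bounds the root mean square cosine between the gradients of two examples. We show that, up to logarithms, **the cost of monitoring is $\rho$ times the cost of retraining**.

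The benchmark is taken from the standard model of stochastic optimization (Nemirovski and Yudin, 1983; Ghadimi and Lan, 2013). Let $\psi\in[0,1]$ be any measure of failure under the current law $Q$, such as the indicator of a large test error. Let $\mathcal R_Q(\psi;2V)$ be the largest expected value of $\psi$ after retraining on $Q$, over all unbiased gradient noise of variance at most $2V$. This is the best guarantee that could be proved in that model for the given network, optimizer and law. If $1/N\le\rho\le1/6$, the old network $\hat\theta$ satisfies
$$
\mathbb E\big[\psi(\hat\theta)\mathbf 1\{\text{no signal}\}\big]\le2\,\mathcal R_Q(\psi;2V)+\alpha , \tag{1}
$$
while a false alarm has probability at most $\alpha$. The monitor does not need to know $\psi$ or $\mathcal R_Q$.

Sequential monitoring after a training period goes back to Chu, Stinchcombe and White (1996) and Horváth et al. (2004). Podkopaev and Ramdas (2022) monitor the risk of a deployed model. Bastian, Kutta and Langer (2026) detect changes of a regression function through network residuals. Neither compares the model with a retrained one. Zheng, Wiberg and Zhu (2026) do test the optimality gap, but solve the optimization problem again in each window. For linear models it is known that detecting a signal can take about $\sqrt d$ observations when learning it takes $d$ (Ingster, Tsybakov and Verzelen, 2010; Kong and Valiant, 2018). Our results carry this gap over to arbitrary single-pass gradient training.

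Closest in spirit is the verification of learning algorithms, initiated by Goldwasser et al. (2021). Mutreja and Shafer (2023) obtain a quadratic saving in samples for statistical query algorithms whose batches of queries generate small $\sigma$-algebras. Ngo and Kim (2026) certify adaptive statistical query algorithms on the verifier's own distribution, with the sample size of non-adaptive queries. The idea of checking a transcript on new data belongs to this line of work, where every answer has a prescribed accuracy. In stochastic gradient descent a query is answered with one example. The single answer has no accuracy that could be checked, and repeating every query once already costs as much as retraining. Checkpoints are also inspected by Jia et al. (2021), in order to verify that a computation took place.

Our argument has two parts. A coupling shows that the old run coincides, with a probability we can compute, with a legitimate run on the new distribution. The monitor then imitates this coupling on a small random set of checkpoints. We borrow three tools:

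- Rare large values that shift a mean at little cost in variance are familiar from lower bounds (Devroye et al., 2016; Arjevani et al., 2023).
- The cross-product statistic is of the type used by Bai and Saranadasa (1996) and Chen and Qin (2010).
- Inspecting many items coarsely and few items closely is Levin's work investment strategy (see Goldreich, 2017).

Unlike Steland's detector, our monitor needs labels, and serial dependence is not covered. The numerical constants are not optimized, and the results should be read as statements about orders of magnitude.

Section 2 describes the procedures and Section 3 states their guarantees. Lower bounds follow in Section 4, applications in Section 5, and proofs in Section 6.

## 2 Monitoring Framework

We observe $Z_1,Z_2,\ldots$ with values in a standard Borel space, where $Z_t$ has law $Q_t$. For a finite index set $I$ put $\bar Q_I=|I|^{-1}\sum_{t\in I}Q_t$. A *query* is a member $g$ of a fixed, measurably parametrized family $\mathcal G$ of $\mathbb R^p$-valued functions. The main example is $g=\nabla_\theta\ell(\theta;\cdot)$. We write $Qg=\int g\,dQ$ and $M_Q(g)=\int gg^\top dQ$. The letters $c,C$ denote positive universal constants.

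A *trainer* works in $N$ steps. In step $i$ it chooses a query $g_i$ and receives an answer $G_i\in\mathbb R^p$. At the end it outputs a model $\hat\theta$. The queries and the output are generated by arbitrary Markov kernels from the preceding part of the *record*
$$
H=(g_1,G_1,\ldots,g_N,G_N,\hat\theta).
$$
This covers stochastic gradient descent, momentum, Adam and random initialization. A mini-batch is a repeated query. We put $H_i=(g_1,G_1,\ldots,g_i)$ and measure cost by the number of evaluations $g(Z_t)$, so that training costs $N$.

A random record generated by the trainer is *$(Q,V')$-admissible* if, for all $i$,
$$
\mathbb E[G_i\mid H_i]=Qg_i,\qquad \mathbb E\big[\|G_i-Qg_i\|^2\mid H_i\big]\le V' .
$$
For a measurable function $\psi$ of the model with values in $[0,1]$, the *retraining guarantee* is
$$
\mathcal R_Q(\psi;V')=\sup\big\{\mathbb E\,\psi(\hat\theta):\ H\text{ is }(Q,V')\text{-admissible}\big\}.
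$$

The actual training run makes one shuffled pass through part of a training period $\{1,\ldots,m\}$. Indices $t_1,\ldots,t_N$ are drawn uniformly without replacement, and $G_i=g_i(Z_{t_i})$. Let
$$
U_i=\{1,\ldots,m\}\setminus\{t_1,\ldots,t_{i-1}\}
$$
be the set of indices not used before step $i$.

### 2.1 The audit of one window

Let $W\subset\{m+1,m+2,\ldots\}$ be a fixed finite window. The audit uses the constant $\Phi=\rho V$ of Assumption A–ii below. Its tuning parameters are $\varepsilon\in(0,1]$, $\alpha\in(0,1/2]$ and a variance allowance $v$ with $6\Phi\le v\le N\Phi$. Put
$$
n=\frac{N\Phi}{v},\qquad x_0=\frac{\varepsilon v}{2N},\qquad
w(\alpha)=\Big\lceil 2^{25}\,\frac n\varepsilon\log\frac e\alpha\Big\rceil,\qquad
h(\alpha)=\Big\lceil8\log\frac{12n}{\alpha}\Big\rceil .
$$
We require $m\ge N+w(\alpha)$ and $|W|\ge w(\alpha)$. The default choice $v=V$ gives $n=\rho N$.

*Sentinels.* Independently of the data and the trainer, draw independent thresholds $x_1,\ldots,x_N$, uniform on $(x_0,x_0+v/3)$. Step $i$ is a *sentinel* if $x_i\le2\Phi$. Only the checkpoints $g_i$ of sentinels have to be stored. Their expected number is at most $6n$.

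*Votes.* For a sentinel $i$ let $s=s(x_i)=\lceil2^{13}\Phi/x_i\rceil$. Draw uniformly two disjoint $s$-subsets $A,A'$ of $U_i$ and, independently, two disjoint $s$-subsets $B,B'$ of $W$. Form
$$
D=\frac1s\sum_{t\in A}g_i(Z_t)-\frac1s\sum_{t\in B}g_i(Z_t),
$$
and form $D'$ from $A',B'$ in the same way. The vote is *positive* if $\langle D,D'\rangle>x_i$ and *negative* otherwise. It costs $4s$ evaluations.

*Decision.* At each sentinel take votes with independently drawn subsets, and stop as soon as the negative votes outnumber the positive ones. If this has not happened after $h(\alpha)$ votes, the sentinel *fires*. The audit *signals* if some sentinel fires.

### 2.2 Open-end monitoring

Train once with $m\ge N+w(\alpha)$ and draw the thresholds once. Put $\alpha_k=\alpha/(2k^2)$. Cut the subsequent stream into consecutive windows $W_k$ of length $w(\alpha_k)$, $k\ge1$. Audit $W_k$ with at most $h(\alpha_k)$ votes per sentinel.

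### 2.3 Closed-end monitoring with retraining

Cut the stream into $T$ blocks $W_1,\ldots,W_T$ of length $L\ge w(\alpha/T)$. A training period consists of $\lceil N/L\rceil+1$ consecutive blocks, and thresholds are drawn once per training. The first training period starts with $W_1$. Each subsequent block is audited at level $\alpha/T$ until there is a signal. A new training period then starts with the next block. Let $K$ be the number of completed trainings.

## 3 Finite-Sample Guarantees

### 3.1 Assumptions

**Assumption A–i.** The observations $Z_t$, $t\ge1$, are independent.

The laws $Q_t$ may change at every time, including during training.

**Assumption A–ii.** There are known constants $V$ and $\Phi=\rho V$ such that every $Q_t$ belongs to
$$
\mathcal Q=\big\{Q:\ \operatorname{tr}M_Q(g)\le V\text{ and }\|M_Q(g)\|_F\le\Phi\text{ for all }g\in\mathcal G\big\}.
$$

This is the condition of the introduction, because $\|M_Q(g)\|_F^2=\mathbb E\langle g(Z),g(Z')\rangle^2$. Only second moments of the gradients are involved. The class $\mathcal Q$ is convex, and $\|Qg\|^2\le\Phi$ for $Q\in\mathcal Q$.

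### 3.2 The old run as a run on new data

Fix a window $W$ and let $Q=\bar Q_W$. Define
$$
b_i=\bar Q_{U_i}g_i-Qg_i,\qquad a_i=\|b_i\|^2\le4\Phi,\qquad \mathcal E=\sum_{i=1}^Na_i .
$$
Thus $b_i$ is the bias of the $i$th training gradient from the point of view of $Q$. We call $\mathcal E$ the *drift energy*. It depends only on the path that was actually taken.

**Theorem 1.** *Suppose that A–i and A–ii hold.*

*(i) For every $v>0$ and every $\psi$,*
$$
\mathbb E\big[\psi(\hat\theta)e^{-\mathcal E/v}\big]\le\mathcal R_Q(\psi;V+v).
$$

*(ii) Suppose in addition that $Q_1=\cdots=Q_m=P$. Let $\Delta$ be the infimum of the total variation distances between the law of the actual record and the laws of $(Q,2V)$-admissible records. Then*
$$
\tfrac1{13}\,\mathbb E\min(1,\mathcal E/V)\le\Delta\le1-\mathbb Ee^{-\mathcal E/V}\le\mathbb E\min(1,\mathcal E/V).
$$

No stability of the training dynamics is needed, because the proof never compares two different paths.

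### 3.3 Guarantees for the detectors

The next theorem is the main result.

**Theorem 2.** *Under A–i and A–ii, the audit of Section 2.1 has the following properties for every trainer.*

*(i) For every $\psi$,*
$$
\mathbb E\big[\psi(\hat\theta)\mathbf 1\{\text{no signal}\}\big]\le e^{\varepsilon}\,\mathcal R_Q(\psi;V+v)+\alpha .
$$

*(ii) We have $\mathbb P(\text{signal})\le\mathbb E\min(1,6\mathcal E/v)+\alpha$ and $\mathbb P(\text{signal},\ \max_ia_i\le x_0/2)\le\alpha$.*

*(iii) If all $Q_t$ coincide, the expected cost is at most $Cn\log(4n/\varepsilon)$. In general it is at most $Cn\log(4n/\varepsilon)\log(n/\alpha)$.*

The choice $v=V$, $\varepsilon=\log2$ gives (1). The factors 2 in (1) can be brought arbitrarily close to one. Indeed, if $\rho N\ge1$ and $\rho\log^2N\to0$ as $N\to\infty$, then $v/V$, $\varepsilon$ and $\alpha$ may tend to zero slowly while the window length and the cost remain $o(N)$.

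The two theorems together describe when the audit signals.

**Corollary 1.** *Under A–i and A–ii, if $v=V$ and $Q_1=\cdots=Q_m$, then*
$$
\Delta-2\varepsilon-\alpha\le\mathbb P(\text{signal})\le78\Delta+\alpha .
$$

Thus the audit signals to the extent that the old record can be told apart from every admissible retraining. A signal does not promise that the next model will be better. It says that the old run has ceased to be a substitute for a new one.

**Theorem 3.** *Suppose that A–i and A–ii hold. In the open-end scheme, Theorem 2(i) holds for the audit of each window $W_k$, with $Q=\bar Q_{W_k}$. If all $Q_t$ coincide, the probability of ever signalling is at most $\alpha$.*

After a change at time $t^*$, the guarantee for the new law is therefore in force within $O(\varepsilon^{-1}n\log(t^*/\alpha))$ observations. For $v=V$ and small $\rho$, this is before there are enough data to retrain.

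For the scheme with retraining, let $J$ be the largest number of pairs of times $r_1<r_1'<r_2<r_2'<\cdots\le TL$ such that
$$
\sup_{g\in\mathcal G}\|Q_{r_j}g-Q_{r_j'}g\|^2>\frac{\varepsilon v}{4N}\qquad\text{for every }j .
$$
Then $J$ is at most the number of change points. It is also at most $2\sqrt{N/(\varepsilon v)}\sum_t\sup_g\|Q_{t+1}g-Q_tg\|$, which covers gradual drift.

**Theorem 4.** *Under A–i and A–ii, the scheme of Section 2.3 satisfies the following.*

*(i) $\mathbb EK\le(1+J)/(1-\alpha)$.*

*(ii) Let $\hat\theta^{(k)}$ be the model in use during block $k$. For every $k$ and $\psi$,*
$$
\mathbb E\big[\psi(\hat\theta^{(k)})\mathbf 1\{W_k\text{ is audited without a signal}\}\big]\le e^\varepsilon\,\mathbb EK\cdot\mathcal R_{\bar Q_{W_k}}(\psi;V+v)+\alpha .
$$
*All but at most $(K+1)(\lceil N/L\rceil+2)$ blocks are audited without a signal.*

*(iii) The expected total cost is at most $N\,\mathbb EK+C\varepsilon^{-1}Tn\log^2(nT/\alpha)$.*

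Take $v=V$, fix $\varepsilon$, and suppose that $\rho$ is small enough to allow $L=N$. Retraining on every block costs $NT$. The monitored scheme costs $O\big(N(1+J)+\rho NT\log^2(NT/\alpha)\big)$. The factor $\mathbb EK$ in (ii) is a union bound over the training runs.

## 4 Lower Bounds for the Cost of Monitoring

Let the training data be i.i.d. with a law $P\in\mathcal Q$, which may be known, and let the window be i.i.d. with law $Q$. A *monitor* is any randomized rule that decides on a signal from the training data, the record and the window.

A monitor is *sound* for a trainer if it signals with probability at most $1/10$ when $Q=P$, and if it satisfies (1) with $\alpha=1/10$ for all $Q\in\mathcal Q$ and all $\psi$. It is *generic* if it is the same rule for all trainers and accesses the window only through evaluations $g(Z_t)$, $g\in\mathcal G$, of its own choice.

For $1/N\le\rho\le1/6$, Theorem 2 provides a generic monitor that is sound for all trainers. Its window has length $O(\rho N)$, and its expected cost under $Q=P$ is $O(\rho N\log(2\rho N))$. Neither order can be improved.

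**Theorem 5.** *Let $d\ge36$ be an integer and $\rho=d^{-1/2}$.*

*(i) Let $N\ge3840d$. There is a $d$-dimensional Gaussian least squares problem satisfying A–ii with this $\rho$, trained by projected stochastic gradient descent, for which every sound monitor inspects at least $c\rho N$ observations of the window in expectation when $Q=P$.*

*(ii) Let $\rho N\ge3200$. There are a query family and a law $P$ satisfying A–ii with this $\rho$ such that every generic monitor that is sound for all trainers has expected cost at least $c\rho N\log(\rho N)$ when $Q=P$. This holds for every window length.*

Part (i) is a reduction to a classical detection bound. Part (ii) shows that the logarithm is the price of not knowing over how many checkpoints the drift is spread.

**Remark 1.** The guarantee $\mathcal R_Q$ in (1) cannot be replaced by the expected value of $\psi$ after actual retraining on i.i.d. data from $Q$. Let $N\ge16$, $g(z)=z$, $P=\mathcal N(0,I_d)$ and $Q=\mathcal N(4N^{-1/2}e_1,I_d)$. Then A–ii holds with $V=2d$ and $\rho=d^{-1/2}$.

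Let the trainer output 1 if the first coordinates of the answers have average above $2N^{-1/2}$, and 0 otherwise. It identifies $P$ and $Q$ with error probabilities below $0.023$. With $\psi=\mathbf 1\{\hat\theta=0\}$, the modified form of (1) forces a signal under $Q$ with probability above $0.83$. Pinsker's inequality gives $8|W|/N\ge2(0.73)^2$. Hence $|W|\ge N/8$, however small $\rho$ is.

## 5 Applications

### 5.1 Deep neural networks

For a fully connected network, the gradient with respect to the $j$th weight matrix is $\delta_jf_{j-1}^\top$. Here $f_{j-1}$ is the input of the layer and $\delta_j$ is the backpropagated error. Consequently
$$
\langle g(Z),g(Z')\rangle=\sum_j\langle\delta_j,\delta_j'\rangle\langle f_{j-1},f_{j-1}'\rangle .
$$
Suppose that $\|\delta_j\|\le\kappa_j$, and let $M^j=\mathbb Ef_jf_j^\top$. By Minkowski's inequality, A–ii holds with
$$
V=\sup\sum_j\kappa_j^2\operatorname{tr}M^{j-1},\qquad \Phi=\sup\sum_j\kappa_j^2\|M^{j-1}\|_F ,
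$$
where the suprema run over parameters and time.

The saving is thus governed by the second moment matrices of the features. If all layer inputs have dimension at least $d$ and these matrices have uniformly bounded condition numbers, then $\rho=O(d^{-1/2})$. If a few directions dominate, this bound gives no saving.

The following example shows why the audit looks at the training path.

**Example 1.** Let $d\ge36$ be a fixed multiple of 4, let $x$ be uniform on $e_1,\ldots,e_d$, and let $y\in\{-1,1\}$. Train the ReLU neuron $(\theta^\top x)_+$ with squared loss, so that
$$
g(x,y)=\mathbf 1\{\theta^\top x>0\}(\theta^\top x-y)x .
$$
Use projected stochastic gradient descent on $[-1,1]^d$, started at $(1,\ldots,1)$, with step size $\gamma=d\log(N)/N\le1/2$. Assumption A–ii holds with $V=4$ and $\rho=d^{-1/2}$.

Under the training law $P$, let $y$ be independent of $x$ with mean $-1/2$. The expectation of $(\theta_k+\frac12)\mathbf 1\{\theta_k>0\}$ shrinks by at least the factor $1-\gamma/d$ in each step. So, with probability at least $1-3d/N$, all final weights are nonpositive, and predictions and gradients vanish identically.

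Under the new law $Q$, let $y=1$ exactly when $x\in\{e_1,\ldots,e_{d/4}\}$. The marginal laws of $x$ and of $y$ are unchanged. Consider a monitor that sees only inputs and predictions, or only labels together with the predictions, losses and gradients of the deployed neuron. Its signal probabilities under $P$ and $Q$ differ by at most $3d/N$.

Retraining does help. The function
$$
\Psi(\theta)=\sum_{k\le d/4}(1-\theta_k)^2+\sum_{k>d/4}(\theta_k)_+^2
$$
vanishes exactly at the minimizers of the risk under $Q$. An exact gradient step does not increase the first sum, which starts at zero. It multiplies the second sum by at most $(1-\gamma/d)^2$. Unbiased noise of variance at most 8 adds at most $8\gamma^2$ in expectation, and the projection increases neither sum.

Hence $\mathbb E\Psi(\hat\theta)\le d/N^2+8N\gamma^2\to0$, uniformly over $(Q,8)$-admissible runs. Apply (1) to the indicator that all weights are nonpositive. It follows that the audit signals with probability at least $1-\alpha-o(1)$ as $N\to\infty$.

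### 5.2 Financial portfolio optimization

Let a portfolio $\theta$ be fitted by stochastic gradient descent on its variance, with queries $g(Y)=YY^\top\theta$. For returns $Y\sim\mathcal N(0,\Sigma)$,
$$
M(g)=(\theta^\top\Sigma\theta)\Sigma+2\Sigma\theta\theta^\top\Sigma\preceq3(\theta^\top\Sigma\theta)\Sigma .
$$
If the variances of the feasible portfolios are uniformly bounded, A–ii holds with
$$
\rho=\frac{\sup_t\|\Sigma_t\|_F}{\sup_t\operatorname{tr}\Sigma_t}.
$$
This is of order $d^{-1/2}$ for $d$ assets with well-conditioned covariance matrices, and of order one if a single factor dominates. The problem in Theorem 5(i) is the minimum variance hedge of one position by $d$ assets, so the factor $d^{-1/2}$ cannot be improved there.

## 6 Proofs

Let $\mathcal F_i$ be generated by $H_i$ and $(t_k,Z_{t_k})_{k<i}$. Given $\mathcal F_i$, the observations indexed by $U_i\cup W$ are independent with their original laws, and $t_i$ is uniform on $U_i$ and independent of them. Hence $b_i$ is $\mathcal F_i$-measurable, and
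$$
\mathbb E[G_i\mid\mathcal F_i]=Qg_i+b_i,\qquad \mathbb E\big[\|G_i-Qg_i\|^2\mid\mathcal F_i\big]\le V+a_i. \tag{2}
$$

**Proof of Theorem 1.** (i) Let $u_1,\ldots,u_N$ be independent uniform variables on $(0,1)$, independent of the actual run. Put
$$
\pi_i=\frac{a_i}{v+a_i},\qquad \tau=\min\{i:u_i<\pi_i\},
$$
with $\min\emptyset=\infty$. Define a second record $H'$ as follows. If $\tau=\infty$, it equals the actual record. Otherwise it agrees with the actual record up to and including $g_\tau$, and its next answer is
$$
G_\tau'=Qg_\tau-v\,b_\tau/a_\tau .
$$
After that the trainer continues with fresh randomness and receives the exact answers $Qg_j'$.

The queries and the output of $H'$ follow the trainer's kernels. On $\{\tau<i\}$ the $i$th answer is exact. The event $\{\tau\ge i\}$ is determined by $\mathcal F_i$ and $u_1,\ldots,u_{i-1}$. On this event, and given these variables, (2) shows that $G_i'-Qg_i$ has mean
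$$
\frac{v}{v+a_i}\,b_i-\frac{a_i}{v+a_i}\,\frac{v\,b_i}{a_i}=0
$$
and mean squared norm at most
$$
\frac{v}{v+a_i}(V+a_i)+\frac{a_i}{v+a_i}\,\frac{v^2}{a_i}\le V+v .
$$
If $a_i=0$, the second terms are absent. By the tower property, $H'$ is $(Q,V+v)$-admissible.

Given the actual run, $\tau=\infty$ has probability $\prod_i(1+a_i/v)^{-1}\ge e^{-\mathcal E/v}$. Therefore
$$
\mathcal R_Q(\psi;V+v)\ge\mathbb E\big[\psi(\hat\theta)\mathbf 1\{\tau=\infty\}\big]\ge\mathbb E\big[\psi(\hat\theta)e^{-\mathcal E/v}\big].
$$

(ii) The upper bounds follow from this coupling with $v=V$.

For the lower bound, note that $b_i=Pg_i-Qg_i$ is now a function of $H_i$, defined for every record. Choose $H_i$-measurable weights $c_i\in[0,1]$ such that $\sum_{k\le i}c_ka_k=\min(V,\sum_{k\le i}a_k)$ for all $i$. Put
$$
F=\min(1,\mathcal E/V),\qquad S=\frac1V\sum_{i=1}^Nc_i\langle b_i,G_i-Qg_i\rangle .
$$
Let $\mu$ be the law of the actual record and $f=\mathbb E_\mu F$. Under $\mu$, the variable $S-F$ is a sum of martingale differences, with second moment at most $V^{-1}\mathbb E_\mu\sum_ic_i^2a_i\le f$. Thus $\mathbb E_\mu S=f$ and $\mathbb E_\mu S^2\le4f$.

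Let $\mu'$ be the law of a $(Q,2V)$-admissible record, at total variation distance $\delta$ from $\mu$. Under $\mu'$, the variable $S$ itself is a sum of martingale differences. Hence $\mathbb E_{\mu'}S=0$ and $\mathbb E_{\mu'}S^2\le2\mathbb E_{\mu'}F\le2(f+\delta)$. By the Cauchy–Schwarz inequality,
$$
f^2\le\Big(\int|S|\,d|\mu-\mu'|\Big)^2\le2\delta\int S^2\,d(\mu+\mu')\le12f\delta+4\delta^2 .
$$
This gives $f\le13\delta$. $\square$

The analysis of the audit rests on two lemmas. Call a vote at sentinel $i$ *wrong* if it is positive although $a_i\le x_i/2$, or negative although $a_i\ge2x_i$.

**Lemma 1.** *Given $\mathcal F_i$ and $x_i\le2\Phi$, a vote at step $i$ is wrong with probability at most $1/10$.*

**Proof.** Drop the index $i$ and put $\sigma^2=2\Phi/s\le2^{-12}x$. Write $D=\nu+\xi$ and $D'=\nu'+\xi'$, where $\nu$ and $\nu'$ are the conditional means given the four subsets.

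We have $\mathbb E\nu=b$. Since $\|Q_tg\|^2\le\Phi$, and since sampling without replacement does not increase the variance of a sample mean, $\mathbb E\|\nu-b\|^2\le\sigma^2$. The same holds for $\nu'$.

Given the subsets, $\xi$ and $\xi'$ are independent and centered. Their covariance matrices $\Gamma,\Gamma'$ have Frobenius norm at most $\sigma^2$, because $0\preceq\operatorname{Cov}_{Q_t}(g)\preceq M_{Q_t}(g)$. The conditional second moments of $\langle\nu,\xi'\rangle$ and $\langle\xi,\xi'\rangle$ are therefore $\nu^\top\Gamma'\nu\le\sigma^2\|\nu\|^2$ and $\operatorname{tr}(\Gamma\Gamma')\le\sigma^4$. It follows that
$$
\mathbb E|\langle\nu,\nu'\rangle-a|\le2\sigma\sqrt a+\sigma^2,\qquad
\mathbb E|\langle\nu,\xi'\rangle|\le\sigma(\sqrt a+\sigma),\qquad
\mathbb E|\langle\xi,\xi'\rangle|\le\sigma^2 .
$$
The middle bound also holds for $\langle\nu',\xi\rangle$. Altogether,
$$
\mathbb E|\langle D,D'\rangle-a|\le4\sigma\sqrt a+4\sigma^2 .
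$$
A wrong vote requires a deviation from $a$ of at least $x/2$ if $a\le x/2$, and of at least $a/2$ if $a\ge2x$. In both cases Markov's inequality bounds its probability by $1/(8\sqrt2)+1/512<1/10$. $\square$

Repeated votes use the same observations. To control this we need a weighted form of the tail bound of Gavinsky et al. (2015).

**Lemma 2.** *Let the $Z_t$ be independent, and let $(\mu_\kappa)$ be a finite probability vector. Let $I_\kappa\in[0,1]$ be a function of the $Z_t$ with $t\in S_\kappa$, and suppose that $\sum_{\kappa:\,t\in S_\kappa}\mu_\kappa\le\eta$ for all $t$. Then $\bar I=\sum_\kappa\mu_\kappa I_\kappa$ satisfies*
$$
\mathbb P(\bar I>\mathbb E\bar I+y)\le e^{-2y^2/\eta},\qquad y>0 .
$$

**Proof.** The inequality of Finner (1992) states that $\mathbb E\prod_\kappa F_\kappa^{\lambda_\kappa}\le\prod_\kappa(\mathbb EF_\kappa)^{\lambda_\kappa}$ whenever each $F_\kappa\ge0$ depends only on the variables in $S_\kappa$, $\lambda_\kappa\ge0$, and $\sum_{\kappa:\,t\in S_\kappa}\lambda_\kappa\le1$ for all $t$.

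Take $\lambda_\kappa=\mu_\kappa/\eta$ and $F_\kappa=\exp(4y(I_\kappa-\mathbb EI_\kappa))$. Hoeffding's lemma gives $\mathbb EF_\kappa\le e^{2y^2}$. Hence $\mathbb E\exp(4y(\bar I-\mathbb E\bar I)/\eta)\le e^{2y^2/\eta}$, and Markov's inequality finishes the proof. $\square$

**Proof of Theorem 2.** Write $w=w(\alpha)$, $h=h(\alpha)$ and $c_1=2^{-22}$. For $x_0\le x\le2\Phi$ we have
$$
s(x)\le2^{14}\Phi/x\le2^{15}n/\varepsilon\le w/2,
$$
so the votes are well defined. With $y=0.075$ and $\eta=2s(x)/w$, the bound of Lemma 2 is at most
$$
e^{-c_1wx/\Phi}. \tag{3}
$$

Let $\mathcal D$ be generated by all observations, the training indices and the record. Call a sentinel $i$ *unreliable* if, given $\mathcal D$ and $x_i$, a vote at $i$ is wrong with probability above $1/4$. This conditional probability depends only on $\mathcal F_i$, $x_i$ and the observations in $U_i\cup W$. It is an average of indicators over the quadruples $(A,A',B,B')$, and each index lies in a fraction at most $2s/w$ of them.

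We may therefore apply Lemmas 1 and 2 conditionally on $\mathcal F_i$ and $x_i=x$. They show that the sentinel is unreliable with probability at most (3). Put
$$
u=\frac{c_1wx_0}{\Phi}=\frac{c_1\varepsilon w}{2n}\ge4\log\frac e\alpha .
$$
The thresholds have density $3/v$, so
$$
\mathbb P(\text{some sentinel is unreliable})\le\frac{3N}{v}\int_{x_0}^\infty e^{-c_1wx/\Phi}\,dx=\frac{3\varepsilon}{2u}\,e^{-u}\le\frac{\alpha}{100}. \tag{4}
$$

Given $\mathcal D$ and $x_i$, the votes at a sentinel are the steps of a simple random walk. For a reliable sentinel this has two consequences.

- If $a_i\ge2x_i$, it fires with probability at least $2/3$, by the gambler's ruin formula.
- If $a_i\le x_i/2$, it fires with probability at most $e^{-h/8}\le\alpha/(12n)$, by Hoeffding's inequality. It takes at most 2 votes on average, by Wald's identity.

(i) Call step $i$ *flagged* if it is a sentinel that is unreliable or fires. Given $\mathcal D$, the steps are flagged independently. If $x_i\le a_i/2$, then $i$ is a sentinel and is flagged with probability at least $2/3$. Since $a_i/2\le2\Phi\le v/3$,
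$$
\mathbb P(i\text{ is flagged}\mid\mathcal D)\ge\frac23\cdot\frac3v\Big(\frac{a_i}2-x_0\Big)=\frac{a_i}v-\frac\varepsilon N .
$$
Hence no step is flagged with conditional probability at most $e^{\varepsilon-\mathcal E/v}$. If there is no signal, then either no step is flagged or some sentinel is unreliable. By (4),
$$
\mathbb E\big[\psi(\hat\theta)\mathbf 1\{\text{no signal}\}\big]\le e^\varepsilon\,\mathbb E\big[\psi(\hat\theta)e^{-\mathcal E/v}\big]+\alpha. \tag{5}
$$
Theorem 1(i) gives the assertion. The value of $h$ played no role in this part.

(ii) The expected number of sentinels is at most $6n$. So the probability that some sentinel with $a_i\le x_i/2$ fires is at most $\alpha/100+\alpha/2\le\alpha$. If $\max_ia_i\le x_0/2$, all sentinels are of this kind. In general, given $\mathcal D$, some step has $x_i<2a_i$ with probability at most $\min(1,6\mathcal E/v)$. Both assertions follow.

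(iii) Since $2\Phi/x_0=4n/\varepsilon$,
$$
\mathbb E\sum_{\text{sentinels}}s(x_i)\le\frac{3N}v\int_{x_0}^{2\Phi}\frac{2^{14}\Phi}x\,dx=3\cdot2^{14}\,n\log\frac{4n}\varepsilon. \tag{6}
$$
A sentinel takes at most $h$ votes, which gives the general bound.

If all $Q_t$ coincide, all $a_i$ vanish, and a reliable sentinel takes at most 2 votes on average. The expected cost is then at most
$$
Cn\int_{x_0}^{2\Phi}\big(2+he^{-c_1wx/\Phi}\big)\frac{dx}x\le Cn\Big(2\log\frac{4n}\varepsilon+\frac{he^{-u}}u\Big).
$$
Finally, $he^{-u}\le h\alpha\le C\log(4n)$. $\square$

**Proof of Corollary 1.** The upper bound combines Theorem 2(ii) with Theorem 1(ii). For the lower bound take $\psi=1$ in (5), and use $\mathbb Ee^{-\mathcal E/V}\le1-\Delta$ and $e^\varepsilon\le1+2\varepsilon$. $\square$

**Proof of Theorem 3.** Every window has length at least $w(\alpha)$, and the proof of Theorem 2(i) does not depend on $h$. This gives the first assertion.

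Now let all $Q_t$ coincide, so that all $a_i$ vanish. Let $p_i$ be the probability of a positive vote at sentinel $i$, given $x_i$, the training data and the training run. It is the same for all windows. Let $p_{ik}$ be this probability when the observations of $W_k$ are given as well.

Given $\mathcal F_i$ and $x_i$, the variable $p_i$ has mean at most $0.1$, by Lemma 1. It is an average over $(A,A')$ of $[0,1]$-valued functions of the observations in $A\cup A'$. By Lemma 2, it exceeds $0.175$ with probability at most (3), with $w=w(\alpha)$.

Given $x_i$, the training data and the run, $p_{ik}$ is an average over $(B,B')$ and has mean $p_i$. By Lemma 2, it exceeds $p_i+0.075$ with probability at most (3), with $w=w(\alpha_k)$.

Integrating as in (4), we see that some $p_{ik}$ exceeds $1/4$ with probability at most $(\alpha+\sum_k\alpha_k)/100$. In window $k$, some sentinel with $p_{ik}\le1/4$ fires with probability at most $\alpha_k/2$. Since $\sum_k\alpha_k<\alpha$, the total is below $\alpha$. $\square$

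**Proof of Theorem 4.** Let $\Omega_j$ be the event that a training period starts with block $j$, where $j$ runs over the starting blocks whose training period fits within the horizon. Then $\sum_j\mathbb P(\Omega_j)=\mathbb EK\le T$.

For each such $j$, define a training run that starts with block $j$, together with its audits of all later blocks, using its own randomization. This collection is independent of $\Omega_j$, which depends only on earlier blocks and earlier runs. Theorem 2 applies to each of its audits at level $\alpha/T$.

(i) Call a signal *spurious* if $\max_ia_i\le x_0/2$ in the audit that raised it. By Theorem 2(ii), the expected number of spurious signals is at most $\sum_j\mathbb P(\Omega_j)\,T\cdot\alpha/T=\alpha\,\mathbb EK$.

For any other signal, some $a_i$ exceeds $\varepsilon v/(4N)$. The vector $b_i$ is an average of differences $Q_rg_i-Q_{r'}g_i$, with $r$ in the training period and $r'$ in the audited block. One of these pairs therefore meets the condition in the definition of $J$. Pairs from different signals lie in disjoint time intervals, so there are at most $J$ such signals. Hence $\mathbb EK\le1+J+\alpha\,\mathbb EK$.

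(ii) Split the expectation according to the block with which the training of $\hat\theta^{(k)}$ started. By independence and Theorem 2(i), it is at most
$$
\sum_j\mathbb P(\Omega_j)\big(e^\varepsilon\,\mathcal R_{\bar Q_{W_k}}(\psi;V+v)+\alpha/T\big).
$$
This gives the stated bound. The remaining blocks belong to one of at most $K+1$ training periods or carry one of at most $K$ signals.

(iii) Let $\Sigma_j$ be the sum of $s(x_i)$ over the sentinels of run $j$. All audits together cost at most $4h(\alpha/T)\,T\max_j\Sigma_j$. Each $\Sigma_j$ is a sum of independent variables in $[0,\bar s]$, where $\bar s=2^{15}n/\varepsilon$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb Ee^{\Sigma_j/\bar s}\le e^{2\mathbb E\Sigma_j/\bar s}$. Jensen's inequality gives
$$
\mathbb E\max_j\Sigma_j\le\bar s\log T+2\,\mathbb E\Sigma_1 .
$$
Now use (6) and add the training cost $NK$. $\square$

**Proof of Theorem 5.** (i) For $\|\beta\|<1$ let $Q_\beta$ be the law of $(x,y)$, where $x\sim\mathcal N(0,I_d)$ and
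$$
y=\beta^\top x+\sqrt{1-\|\beta\|^2}\,\xi
$$
with an independent standard normal $\xi$. Let $P=Q_0$. The queries are $g_\theta=(\theta^\top x-y)x$ for $\|\theta\|\le1$. Then $Q_\beta g_\theta=\theta-\beta$ and
$$
M_{Q_\beta}(g_\theta)=\mathbb E(\theta^\top x-y)^2\,I_d+2(\theta-\beta)(\theta-\beta)^\top\preceq12I_d .
$$
So A–ii holds with $V=12d$ and $\Phi=12\sqrt d$.

The trainer starts at $\theta_0=0$, lets $\theta_i$ be the projection of $\theta_{i-1}-G_i/i$ onto the unit ball, and outputs $\theta_N$. In a $(Q_\beta,2V)$-admissible run,
$$
\mathbb E\|\theta_i-\beta\|^2\le(1-1/i)^2\,\mathbb E\|\theta_{i-1}-\beta\|^2+2V/i^2 .
$$
By induction, $\mathbb E\|\hat\theta-\beta\|^2\le2V/N$.

Let $\delta^2=160V/N\le1/2$ and $\psi=\mathbf 1\{\|\theta\|\le\delta/2\}$. By Markov's inequality, $\mathcal R_{Q_\beta}(\psi;2V)\le0.05$ whenever $\|\beta\|=\delta$. Likewise, $\psi(\hat\theta)=1$ with probability at least $0.95$ after training on $P$. A sound monitor is therefore silent under such a $Q_\beta$ with probability at most $0.25$.

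Let $\bar k$ be the expected number of window observations inspected under $P$, and let $k=\lfloor10\bar k\rfloor$. Consider the event that the monitor is silent and inspects at most $k$ observations. It has probability at least $0.8$ under $P$ and at most $0.25$ under $Q_\beta$. Draw $\beta$ uniformly from $\{\pm\delta/\sqrt d\}^d$. The mixture of the laws $Q_\beta^{\otimes k}$ is then at total variation distance at least $0.55$ from $P^{\otimes k}$. Its $\chi^2$-divergence from $P^{\otimes k}$ is thus at least $1.21$.

The covariance matrix of $Q_\beta$ is $I+E_\beta$ with $E_\beta=\beta e_{d+1}^\top+e_{d+1}\beta^\top$. Gaussian integration gives
$$
\int\frac{dQ_\beta}{dP}\frac{dQ_{\beta'}}{dP}\,dP=\det(I-E_\beta E_{\beta'})^{-1/2}=(1-\beta^\top\beta')^{-1}.
$$
For independent $\beta,\beta'$ from the prior we conclude that
$$
2.21\le\mathbb E(1-\beta^\top\beta')^{-k}\le\mathbb Ee^{2k|\beta^\top\beta'|}\le2e^{2k^2\delta^4/d}.
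$$
Hence $k\ge c\sqrt d/\delta^2$, and $\sqrt d/\delta^2=\rho N/1920$.

(ii) Let $n=\rho N$. An observation consists of $N$ *cells*, $z=(z^1,\ldots,z^N)\in(\mathbb R^d)^N$, and the queries are the maps $z\mapsto z^i$. Under $Q_\mu$ the cells are independent with $z^i\sim\mathcal N(\mu_i,I_d)$, where $\|\mu_i\|^2\le\sqrt d$. Let $P=Q_0$. Then A–ii holds with $V=2d$ and $\Phi=2\sqrt d$.

*Step 1: reduction to a test.* All trainers below query cell $i$ in step $i$. The trainer $\mathcal A_0$ always outputs 0. If $\mathcal E=\sum_i\|\mu_i\|^2\ge200V$, let $\mathcal A_\mu$ output 1 when $\sum_i\langle\mu_i,G_i\rangle>\mathcal E/2$, and 0 otherwise.

By Chebyshev's inequality, $\mathcal A_\mu$ outputs 0 with probability at most $8V/\mathcal E\le0.04$ in every $(Q_\mu,2V)$-admissible run. Trained on $P$, it outputs 1 with probability at most $0.02$. When it outputs 0, its record equals that of $\mathcal A_0$. Soundness for $\mathcal A_\mu$ therefore implies that the monitor, applied to $\mathcal A_0$, is silent under $Q_\mu$ with probability at most $0.08+0.1+0.02=0.2$. Under $P$ it is silent with probability at least $0.9$. From now on the trainer is $\mathcal A_0$.

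*Step 2: one prior for each scale.* Let $s\in\{1,2,4,\ldots\}$ with $s\le n/1600$. Put
$$
q=\frac{800s}{n}\le\frac12,\qquad \gamma^2=\frac1{s\sqrt d}.
$$
Independently for each cell, let $\mu_i=0$ with probability $1-q$, and otherwise let $\mu_i$ be uniform on $\{\pm\gamma\}^d$.

Then $\mathbb E\mathcal E=400V$, and the number of nonzero cells is binomial with mean at least 800. By Chebyshev's inequality, $\mathcal E<200V$ has probability at most $0.005$. So the monitor is silent under this prior with probability at most $0.205$. Let $\mathrm{KL}_s$ be the Kullback–Leibler divergence of the law of the monitor's view under $P$ from its law under the prior. Pinsker's inequality gives $\mathrm{KL}_s\ge0.9$.

We may assume that no evaluation is repeated. Successive evaluations in cell $i$ then reveal successive terms of an i.i.d. $\mathcal N(\mu_i,I_d)$ sequence. Let $\tau_i$ be their number, and let $S^i_t$ be the sum of the first $t$ terms. The likelihood ratio factorizes over the cells, which gives
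$$
\mathrm{KL}_s=\sum_i\mathbb E_P\big[-\log(1-q+q\Lambda^i_{\tau_i})\big],\qquad
\Lambda_t^i=\prod_{k=1}^de^{-t\gamma^2/2}\cosh(\gamma S^i_{t,k}).
$$

*Step 3: the contribution of one cell.* Drop the index $i$ and work under $P$. Put the other cells, the training data and the monitor's randomization into the initial $\sigma$-field. Then $\sigma=\min(\tau,s)$ is a bounded stopping time.

The process $S_{t,k}^4-6tS_{t,k}^2+3t^2$ is a martingale. Optional stopping and the Cauchy–Schwarz inequality give $\mathbb ES_{\sigma,k}^4\le36\,\mathbb E\sigma^2$. The martingales $S_{t,k}^2-t$, $k\le d$, are orthogonal. Their sum $\Xi_t$ therefore satisfies $\mathbb E\Xi_\sigma=0$ and $\mathbb E\Xi_\sigma^2\le37d\,\mathbb E\sigma^2$.

From $z^2/2-z^4/12\le\log\cosh z\le z^2/2$ we obtain
$$
\frac{\gamma^2}2\,\Xi_t-\frac{\gamma^4}{12}\sum_kS_{t,k}^4\le\log\Lambda_t\le\frac{\gamma^2}2\,\Xi_t .
$$
Since $\gamma^4d=s^{-2}$,
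$$
\mathbb E[-\log\Lambda_\sigma]\le\frac{3\,\mathbb E\sigma^2}{s^2},\qquad
\mathbb E(\log\Lambda_\sigma)_+^2\le\frac{10\,\mathbb E\sigma^2}{s^2},\qquad
\mathbb P(\tau>s)\le\frac{\mathbb E\sigma^2}{s^2}.
$$

On $\{\tau\le s\}$, concavity of the logarithm gives $-\log(1-q+q\Lambda_\tau)\le-q\log\Lambda_\sigma$. On $\{\tau>s\}$,
$$
-\log(1-q+q\Lambda_\tau)\le2q\le q\big(-\log\Lambda_\sigma+3+(\log\Lambda_\sigma)_+^2\big).
$$
Hence the cell contributes at most $16q\,\mathbb E\min(1,\tau^2/s^2)$ to $\mathrm{KL}_s$.

*Step 4: summation over the scales.* For every permitted $s$ we have shown that
$$
0.9\le\frac{12800}n\sum_i\mathbb E_P\min(s,\tau_i^2/s).
$$
The law of the $\tau_i$ under $P$ does not depend on $s$. There are at least $\log_2(n/1600)$ permitted values of $s$, and $\sum_s\min(s,\tau^2/s)\le4\tau$ when $s$ runs over the powers of two. Therefore
$$
\mathbb E_P\sum_i\tau_i\ge\frac{0.9}{51200}\,n\log_2\frac n{1600},
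$$
which is at least $cn\log n$ for $n\ge3200$. $\square$
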